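# Beam Tracking under Mobility and Blockage: Minimax Regret up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to logarithmic factors, the throughput that a base station must lose when it tracks a user only through feedback on the beams it uses. The rewards of $D$ beams over $T$ slots may vary arbitrarily in $[0,1]$, provided that they do not react to the base station's choices. The benchmark switches $S$ times among a fixed number of trajectories, which move a total of $P$ hops in the adjacency graph of the codebook. For every connected graph, we show that the minimax regret is
$$\tilde\Theta\Big(\min\big\{T,\sqrt{(D+bP+S)\,T}\big\}\Big),$$
where $b$ is the graph bandwidth. A linear array has $b=1$, so the codebook size is added to the number of changes, whereas it multiplies that number in the classical switching bound. Our algorithm knows neither $P$ nor $S$, and it needs no unimodality, smoothness, or mobility model. Its logarithmic factor is large, so the result is a scaling law rather than a practical design.

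**Index Terms**—Millimeter-wave, beam tracking, blockage, adversarial bandits, dynamic regret, graph bandwidth.

## I. INTRODUCTION

A millimeter-wave (mmW) signal reaches the user equipment (UE) through a few angular clusters. Mobility carries each cluster from one beam to a neighboring beam. Blockage can abruptly make another cluster the strongest, possibly at the far end of the codebook. The base station (BS) has to follow both kinds of change.

Krunz, Aykin, Sarkar, and Akgun [1] proposed to do so with a model-free bandit algorithm driven by ACK/NACK packets. Their regret bound treats the beams as unrelated arms, and for any fixed volatility it eventually grows linearly in time. They leave the use of beam adjacency to future work. This raises a basic question: how much is adjacency worth when nothing is assumed about the shape or evolution of the rewards?

The classical guarantee makes no use of adjacency. Against a benchmark that changes beam $N$ times, Exp3.S has regret $\tilde O(\sqrt{D(N+1)T})$ [2]. Each change is charged as a new search of the codebook, even if it is a one-beam step or a return to a cluster used earlier. Local search is not an immediate remedy. Other beams can be temporarily as good as the benchmark and lead the search away, and the BS is never told whether it has found the right beam.

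We show that the search of the codebook nevertheless has to be paid for only once. Our contributions are the following.

- We give an algorithm, LEASE, that takes as input the numbered codebook, the horizon $T$, and a bound $m$ on the number of clusters. For every reward sequence fixed in advance, its expected regret is $O\big(m^2\log^{16}T\,\sqrt{(D+bP+S)T}\big)$, simultaneously for all $P$ and $S$ (Theorem 6).
- For fixed $m$, we prove a lower bound that matches up to logarithmic factors on every connected codebook graph (Theorem 7 and Corollary 8). Thus the cost of mobility is governed by graph bandwidth, and the cost of blockage does not depend on the geometry.
- We extend the upper bound to joint selection of the beam and the modulation and coding scheme (MCS) from the ACK bit alone. We also remove the term $D$ when initial access reveals the starting beams and $P$ is known.

## II. RELATED WORK

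Bayesian beam trackers such as [3], [4] rely on a channel and mobility model. Bandit methods that use adjacency typically restrict the reward profile. Unimodality is used for beam alignment in [5], and for smoothly varying rewards under a separation condition in [6]. Lipschitz profiles are treated in [7]. We impose neither restriction; indeed, the indoor measurements in [1] show several peaks. The random-walk model of [8], on which the analysis in [1] is based, has no notion of neighboring arms.

For unstructured arms, the rate $\tilde O(\sqrt{D(N+1)T})$ is attained in [2] when $N$ is known. It is attained in [9], [10] when $N$ is unknown and the benchmark is the best mean in each slot. Adapting to $N$ for arbitrary benchmarks is impossible against an adaptive adversary [11], and [12] obtains a positive result for two benchmarks against an oblivious one. On the complete graph, our theorem adapts to every $N$ against an oblivious adversary. We claim no priority for that special case.

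Switching within a small set of experts was studied in [13]. We use the view of [14], in which each member of the set sleeps while it is not in use. Bandit versions with sparse losses appear in [15]. To our knowledge, no earlier bound for arbitrary rewards removes the factor $D$ from either local moves or returns to an earlier trajectory.

Several ingredients of LEASE come from elsewhere. The closest are the low-memory expert algorithms of Peng and Zhang [16] and Peng and Rubinstein [17]. They sample experts into a pool, give priority to older members, count the times at which the best expert would have survived had it been sampled, and bootstrap a weak guarantee. Exponential congestion prices come from online routing [18], agents that pay for their survival appear in [19], and our chain of stages is a form of online boosting [20]. The new element is a recursive pool that follows a moving and intermittently blocked target while its total size stays polylogarithmic.

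## III. SYSTEM MODEL

### A. Codebook Geometry

The beams are the vertices of a connected graph $\mathcal G$, whose edges join adjacent beams. We number them $1,\dots,D$ and let
$$b=\max\{|x-x'|:\ xx'\text{ is an edge of }\mathcal G\}.$$
The least value of $b$ over all numberings is the *bandwidth* $\mathrm{bw}(\mathcal G)$. Our upper bound holds for any numbering.

### B. Rewards and Feedback

In slot $t\le T$, the BS selects a beam $x_t$. It receives and observes only the normalized rate $r_t(x_t)\in[0,1]$. The table $(r_t(x))$ is arbitrary but fixed in advance. A random channel that is independent of the BS's random choices is covered by conditioning on it. For a distribution $q$ on beams, we write $r_t(q)=\sum_x q(x)r_t(x)$.

### C. Problem Formulation

A *benchmark* consists of $m$ beam sequences $u^1,\dots,u^m$, called trajectories, and a selector $\kappa_t\in\{1,\dots,m\}$. It has *type* $(P,S)$ if
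$$\sum_{k=1}^m\sum_{t=2}^T \mathrm{dist}_{\mathcal G}(u^k_{t-1},u^k_t)\le P,\qquad \sum_{t=2}^T\mathbf 1\{\kappa_t\ne\kappa_{t-1}\}\le S .$$
Here $P$ and $S$ are nonnegative integers, and $S=0$ when $m=1$. The regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(r_t(u_t^{\kappa_t})-r_t(x_t)\big).$$
The benchmark may be chosen with knowledge of the entire table, and it need not be optimal in any slot. The minimax regret $\mathrm{Reg}^*(P,S)$ is the infimum over policies of the supremum over tables and benchmarks of type $(P,S)$.

## IV. PROPOSED BEAM TRACKING AND MCS SELECTION ALGORITHM

We assume $T\ge\max\{D,4\}$, since otherwise our upper bound is trivial. Set
$$L=\lceil\log_2T\rceil,\qquad \varepsilon=(L+2)^{-3},\qquad n=6(L+2)^4,\qquad \theta=\frac1{8mn(L+1)}.$$

### A. Trackers and Pools

A *pool* has a base price $\rho\in\{2^{-1},\dots,2^{-L}\}$ and parameters
$$\lambda=\frac{\rho}{2L+2},\qquad h=\frac{4L(L+4)}{\lambda}.$$
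Note that $h$ is an integer.

A *tracker* has a level $j\in\{0,\dots,L\}$, a fixed beam called its *anchor*, and a balance that starts at zero. Trackers of level 0 are *leaves*. A tracker of level $j\ge1$ is born with one child of level $j-1$ and the same anchor. Creating a tracker therefore creates a chain that ends in exactly one leaf.

At the start of each slot, the following births occur independently.

- With probability $\sqrt{D/T}$, the pool creates a child of level $L$ with a uniformly random anchor.
- Each tracker of level $j\ge1$ carried over from the previous slot creates, with probability $\lambda$, a child of level $j-1$. The new anchor is uniform among the beams whose number differs from the parent's anchor by less than $2^j$.

Siblings are ordered from oldest to youngest, and the forest is ordered depth-first, with parents before children.

Each leaf then receives a *score* in $[-1,1]$, defined in Section IV-B. Finally, the pool calls Algorithm 1 on its children in order. The first call uses price $\rho$, and each later call uses the price returned by the previous one. The pool's income is the sum of the returned incomes.

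**Algorithm 1** SETTLE$(W,p)$, for a tracker $W$ of level $j$ that is offered price $p$

1. Set $p'\leftarrow(1+\varepsilon)p$.
2. If $W$ is a leaf, let $g$ be its score. Otherwise set $g\leftarrow0$ and, for each child $C$ in order, set $(g_C,p')\leftarrow\text{SETTLE}(C,p')$ and $g\leftarrow g+g_C$.
3. Add $g-p$ to the balance of $W$. We call $g$ its *income* and $p$ its *rent*.
4. If the balance is negative, *evict* $W$: delete it with its descendants and return $(0,p)$.
5. If the balance is at least $2^jh$, *retire* $W$: delete it with its descendants.
6. Return $(g,p')$.

Rising prices limit the size of the pool. Retirement prevents a tracker from losing a large gain after the target has left it.

### B. The LEASE Algorithm

LEASE has $L^2/\theta$ *stages*, each with its own pool. They are grouped into $L/\theta$ consecutive *cycles* of $L$ stages, and each cycle uses every base price once. Each stage $i$ in cycle $k$ has weight $w_i=\omega_k$, where $\omega_k=\omega_0(1+\theta)^k$ and $\omega_0$ is chosen so that $\sum_iw_i=1$.

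Let $q_{0,t}$ be uniform on the beams. In slot $t$, stage $i$ lists its leaves in order in the first of $n$ positions. Lemma 1 shows that the last two positions are always empty. The distribution $q_{i,t}$ picks a uniform position. It outputs the anchor in that position, or a draw from $q_{i-1,t}$ if the position is empty.

**Algorithm 2** LEASE, slot $t$

1. Perform the births in all pools.
2. Draw a stage $i_t$ from $(w_i)$ and a uniform position $\nu_t\in\{1,\dots,n\}$.
3. Transmit on the anchor in position $\nu_t$ of stage $i_t$. If that position is empty, use a draw from $q_{i_t-1,t}$. Observe the reward $r$.
4. If $\nu_t$ is the first position that holds some anchor $x$, give score $r$ to all leaves of stage $i_t$ with anchor $x$. If $\nu_t=n$, give score $-r$ to all leaves of stage $i_t$. All other scores, in all stages, are zero.
5. Settle all pools.

Given the past and the births, a leaf of stage $i$ with anchor $x$ has expected score
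$$\frac{w_i}{n}\big(r_t(x)-r_t(q_{i-1,t})\big).\tag{1}$$

### C. Rate Selection

With $M$ MCS indices, we treat each pair $(x,\mu)$, $1\le\mu\le M$, as an arm numbered $M(x-1)+\mu$. Its reward is the normalized rate of MCS $\mu$ if the packet is acknowledged, and zero otherwise. LEASE runs unchanged on these $MD$ arms.

## V. REGRET ANALYSIS

We show that a pool collects a fraction of the advantage of any single trajectory over the previous stage. Repeating this across stages gives the theorem.

### A. Accounting

In the *free run* of a tracker $W$ born in slot $s$, prices $p_s,p_{s+1},\dots$ are offered to $W$, and $W$ itself is never deleted. Its descendants follow the usual rules. The actual run agrees with the free run until $W$ or an ancestor is deleted.

In the free run, let $G(e)$ be the total income of $W$ through slot $e$, and let
$$B(e)=G(e)-\sum_{t=s}^e p_t$$
be its balance. Let $\bar p_t$ be the price after all its children have been settled.

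A *parent* is either the pool or a tracker of positive level in its free run. For the pool we take $s=1$ and define $G$ and $\bar p_t$ in the same way. A descendant of a parent is *retained* in a slot if neither it nor any tracker between it and the parent is evicted in that slot. In particular, retirement does not prevent retention in that slot.

*Lemma 1:* The following hold for any scores in $[-1,1]$.

(a) For a parent, $G(e)=\sum_C\Gamma_C(e)$, where $\Gamma_C(e)\ge0$ is the total income returned by child $C$ through slot $e$.

(b) For a tracker of level $j\ge1$,
$$\sum_{t=s}^e\bar p_t\le(1+\varepsilon)\sum_{t=s}^ep_t+\varepsilon jG(e).$$
For the pool, $\sum_{t\le T}\bar p_t\le\rho T+\varepsilon(L+1)G(T)$.

(c) The pool never has more than $n-2$ leaves.

(d) Let $Y$ be the sum of the scores of all leaves of the pool over all slots. Then
$$\mathbb EY\ge\tfrac12\mathbb EG(T)-\sqrt{DT}.$$

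*Proof:* A child returns income only while it is retained, and its balance is nonnegative in its last retained slot. Hence $\Gamma_C(e)$ is at least the rent of $C$ over its retained slots. This proves (a).

By induction on $j$, the total rent of the retained descendants of a level-$j$ tracker is at most $jG(e)$. Indeed, each child $C$ accounts for at most $\Gamma_C(e)$, and its descendants for at most $(j-1)\Gamma_C(e)$. For the pool, the same argument gives $(L+1)G(T)$. Each retained tracker raises the price by $\varepsilon$ times its rent, and evicted subtrees leave the price unchanged. This proves (b).

Suppose that $k\ge1$ trackers of the pool are retained in a slot. The last one pays $\rho(1+\varepsilon)^{k-1}$. It has no retained child, so its income is at most 1, and its previous balance is below $2^Lh$. For $L\ge2$ we have $h\le 8L(L+1)(L+4)2^L\le2^{4L+3}$. Thus
$$(1+\varepsilon)^{k-1}\le2^L(2^Lh+1)\le2^{6L+4}.$$
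Since $(1+\varepsilon)^{1/\varepsilon}\ge2$, we get $k\le1+(6L+4)/\varepsilon\le n-3$. In the next slot, the pool and each surviving non-leaf add at most one leaf each. There are then at most $k+1$ leaves, which proves (c).

The pool's income is the sum of the scores of its retained leaves, and every other leaf is deleted at once. So $Y$ is at least $G(T)$ minus the number of leaves ever born. Every tracker carried over from a slot was retained in it and paid at least $\rho$. The expected number of leaves born is therefore at most
$$\sqrt{DT}+\frac{\lambda}{\rho}(L+1)\,\mathbb EG(T)=\sqrt{DT}+\tfrac12\mathbb EG(T).$$
This proves (d). ■

### B. Following One Trajectory

Fix beams $u_t$ and activity flags $a_t\in\{0,1\}$. Define
$$\Lambda(s,e)=\sum_{t=s+1}^e\big(|u_t-u_{t-1}|+|a_t-a_{t-1}|\big),$$
where an empty sum is zero. In this subsection we make the following assumption, which will be justified in Lemma 5.

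**(A)** The score of a leaf in slot $t$ is a fixed function, with values in $[-1,1]$, of $t$, its anchor, and the list of anchors of the leaves that precede it. Whenever its anchor is $u_t$, the score equals a fixed number $y_t$.

Put $z_t=a_ty_t$. The only randomness is now in the births, and we give each potential tracker its own independent draws in advance.

The *input* of a tracker is the sequence, over slots, of its offered price and the list of anchors that precede its subtree. Its free run is determined by its input and by the draws within its subtree. We will use the following property repeatedly:

> The input of a child is determined, for all slots, by the input of its parent and the draws that create and drive its older siblings.

In particular, this input is defined even if the child is never born or has been deleted.

Let $c_j=(j+1)(j+2)$. For a level-$j$ tracker born in slot $s$, define
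$$F(e)=\sum_{t=s}^e(z_t-c_jp_t)-c_jh\,\Lambda(s,e).$$
The tracker is *safe through $e$* if its anchor is $u_s$ and $F(e')\ge0$ for all $e'\in[s,e]$.

For a parent born in slot $s$ whose children have level $k$, define
$$f(t)=\sum_{\tau=s}^{t-1}(z_\tau-c_k\bar p_\tau)-c_kh\,\Lambda(s,t-1).$$
Then $f(s)=0$ and $f(t+1)\le f(t)+1$. The price offered to any child in slot $\tau$ is at most $\bar p_\tau$. Hence an actual or potential child $C$ born in slot $t$ satisfies
$$f(e'+1)-f(t)\le F_C(e')\qquad\text{for all }e'\ge t.\tag{2}$$

*Lemma 2:* Fix a parent, its input, slots $t_0\le e$, and an integer $N\ge1$. Suppose that in each slot $t\in[t_0,e]$ the parent creates a child anchored at $u_t$ with probability at least $\pi$. With probability at least $1-\exp(-\pi N)$, one of the following holds:

- $f(e+1)\le f(t_0)+N$;
- some child born in a slot $t\in[t_0,e]$ is safe through $e$, and $f(t)\le f(t_0)+N$.

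*Proof:* Call $t\in[t_0,e]$ *eligible* if $f(t)\le f(t_0)+N$ and a child born in slot $t$ with anchor $u_t$ would be safe through $e$.

Let $\mathcal F_t$ be generated by the parent's birth draws before slot $t$, together with all past and future draws inside the subtrees of children born before $t$. By the property of inputs stated above, eligibility of $t$ is $\mathcal F_t$-measurable. The parent's draw in slot $t$ is independent of $\mathcal F_t$. Hence the probability that there are at least $N$ eligible slots, none of which produces a child with the correct anchor, is at most $(1-\pi)^N$.

It remains to find $N$ eligible slots when $f(e+1)>f(t_0)+N$. For $\ell=0,\dots,N-1$, let $\tau_\ell$ be the last $t\in[t_0,e+1]$ with $f(t)\le f(t_0)+\ell$. These slots are at most $e$. They are distinct because $f$ rises by at most 1 per slot. Moreover, $f(e'+1)>f(\tau_\ell)$ for every $e'\in[\tau_\ell,e]$. By (2), each $\tau_\ell$ is eligible. ■

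The next lemma is the core of the analysis. Its coefficient grows only linearly with the level.

*Lemma 3:* Let $W$ have level $j$, birth slot $s$, anchor $u_s$, and a fixed input. With probability at least $1-T^{j-L-2}$, its free run has the following property. For every $e$ such that $\Lambda(s,e)<2^j$ and $W$ is safe through $e$,
$$F(e)\le(2j+1)B(e).\tag{3}$$
In particular, $B(e')\ge0$ for all $e'\in[s,e]$.

*Proof:* The last assertion follows by applying (3) to each $e'$. We prove (3) by induction on $j$.

For $j=0$, safety forces $z_s>0$, so $a_s=1$. Since $\Lambda(s,e)=0$, the leaf's score is $z_t$ throughout $[s,e]$. Thus $F(e)=G(e)-2\sum_tp_t\le B(e)$ with certainty.

Let $j\ge1$ and $N=2^{j-1}h$, which is the retirement threshold of the children. Whenever $t>s$ and $\Lambda(s,t)<2^j$, a child anchored at $u_t$ is born in slot $t$ with probability at least $\pi=\lambda2^{-j-1}$. We have $\pi N=L(L+4)$, so $\exp(-\pi N)\le T^{-L-4}$.

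We work on the event that:

- the conclusion of Lemma 2 holds for all $s<t_0\le e$ with $\Lambda(s,e)<2^j$;
- the induction hypothesis holds for every child whose anchor is $u_t$ at its birth slot $t$.

There are at most $T$ children. The internal draws of each are independent of its input and its birth. The worst-case failure probabilities therefore obey $\delta_0=0$ and $\delta_j\le T\delta_{j-1}+T^{-L-2}$, which gives $\delta_j\le T^{j-L-2}$.

Fix $e$ as in the statement. The first child of $W$ is offered $(1+\varepsilon)p_t$, and $(1+\varepsilon)c_{j-1}\le c_j$. It is therefore safe through $e$. Starting from it, we construct a sequence of children that are safe through $e$.

Let $C$ be the current child, born in slot $t$. Let $t'$ be the earliest of three slots: $e$, the first slot with $B_C\ge N$, and the last slot $\tau$ with $\Lambda(t,\tau)<2^{j-1}$. By induction, $C$ is not evicted during $[t,t']$. By (2),
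$$f(t'+1)-f(t)\le(2j-1)B_C(t').$$
There are three cases.

1. If $t'=e$, then $B_C(t')\le\Gamma_C(e)$, and the construction ends.
2. If $t'<e$ and $C$ retires in slot $t'$, then $N\le B_C(t')\le\Gamma_C(e)$.
3. Otherwise $t'<e$ and $B_C(t')<N\le h\Lambda(t,t'+1)$.

In cases 2 and 3, apply Lemma 2 with $t_0=t'+1$. After a further rise of at most $N$ in $f$, we reach either $e+1$ or the birth of the next safe child. Including this rise, a step increases $f$ by at most $2j\,\Gamma_C(e)$ in cases 1 and 2, and by at most $2jh\,\Lambda(t,t'+1)$ in case 3.

The children used are distinct. The intervals $(t,t'+1]$ from case 3 are disjoint subsets of $(s,e]$. Lemma 1(a) now gives
$$f(e+1)\le2j\big(G(e)+h\Lambda(s,e)\big).$$
Substitute the definition of $f$, and use Lemma 1(b) together with $\varepsilon jc_{j-1}\le1$:
$$\sum_{t=s}^ez_t\le(2j+1)G(e)+(c_{j-1}+1)\sum_{t=s}^ep_t+(c_{j-1}+2j)h\Lambda(s,e).$$
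Since $c_j=c_{j-1}+2j+2$, this implies (3). ■

*Lemma 4:* Assume (A) and $\Lambda(1,T)\le\Lambda<T$. Then the income of the pool satisfies
$$\sum_{t=1}^Tz_t\le(2L+2)\,\mathbb EG(T)+\mathcal E_\rho,$$
where
$$\mathcal E_\rho=L\sqrt{DT}+3+c_L(\rho T+h\Lambda).$$

*Proof:* Apply Lemma 2 to the pool with $t_0=1$, $e=T$, $\pi=1/\sqrt{DT}$, and $N=\lceil L\sqrt{DT}\rceil$. Apply Lemma 3 to each of its correctly anchored children. All these conclusions hold except with probability at most $2/T$. Suppose that they hold.

If a child of the pool retires, then $G(T)\ge2^Lh\ge T\ge\sum_tz_t$.

Otherwise, either $f(T+1)\le N$, or Lemma 2 supplies a child that is safe through $T$. Since $\Lambda<2^L$, that child is never evicted. In both cases, (2), (3), and Lemma 1(a) give $f(T+1)\le N+(2L+1)G(T)$. By Lemma 1(b) and $\varepsilon(L+1)c_L\le1$,
$$\sum_tz_t\le N+(2L+2)G(T)+c_L(\rho T+h\Lambda).$$
On the failure event, use $\sum_tz_t\le T$ and $G(T)\ge0$. Taking expectations proves the lemma. ■

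### C. Combining the Stages

Fix the reward table and a benchmark, and put
$$\Lambda=S+\max_k\sum_{t=2}^T|u^k_t-u^k_{t-1}|.\tag{4}$$
Let
$$R_i=\mathbb E\sum_t\big(r_t(u_t^{\kappa_t})-r_t(q_{i,t})\big)$$
be the regret of stage $i$. The regret of LEASE is $\sum_{i\ge1}w_iR_i$.

*Lemma 5:* Every stage $i$ satisfies
$$w_iR_i\le w_iR_{i-1}+\sqrt{DT}.\tag{5}$$
If $\Lambda<T$ and the stage has base price $\rho$, then also
$$w_iR_i\le(1-2\theta)\,w_iR_{i-1}+\sqrt{DT}+\frac{\mathcal E_\rho}{4L+4}.\tag{6}$$

*Proof:* Summing (1) over leaves and slots gives $\mathbb EY=w_i(R_{i-1}-R_i)$. By Lemma 1(d),
$$w_iR_i\le w_iR_{i-1}-\tfrac12\mathbb EG(T)+\sqrt{DT}.\tag{7}$$
This proves (5), because $G(T)\ge0$.

Fix a trajectory $k$, and let $u_t=u_t^k$ and $a_t=\mathbf 1\{\kappa_t=k\}$. We realize the scores of stage $i$ in a different way, for the analysis only. Give $u_t$ the label 1, whether or not it is an anchor. Give the other distinct leaf anchors the labels $2,3,\dots$ in order of first appearance. Draw $\xi_t\sim q_{i-1,t}$, and give each leaf with anchor $x$ the score
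$$\mathbf 1\{i_t=i\}\Big(r_t(x)\mathbf 1\{\nu_t=\mathrm{label}(x)\}-r_t(\xi_t)\mathbf 1\{\nu_t=n\}\Big).\tag{8}$$
Formula (8) lies in $[-1,1]$ for a list of any length, so it also defines the scores in free runs.

In the actual run, Lemma 1(c) keeps all labels below $n$. Given $i_t=i$, both (8) and Algorithm 2 reward each distinct anchor with probability $1/n$ and issue the common negative score with probability $1/n$. Under both rules these events are disjoint. The joint law of the pools of stages $1,\dots,i$ is therefore unchanged, and so is $\mathbb EG(T)$.

The lower stages never use the state of stage $i$. Condition on their births and on all the variables $(i_t,\nu_t,\xi_t)$. The birth draws of stage $i$ keep their original law, and (A) holds with
$$y_t=\mathbf 1\{i_t=i\}\big(r_t(u_t)\mathbf 1\{\nu_t=1\}-r_t(\xi_t)\mathbf 1\{\nu_t=n\}\big).$$
Apply Lemma 4 and remove the conditioning:
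$$\frac{w_i}{n}\,\mathbb E\sum_{t:\kappa_t=k}\big(r_t(u_t^k)-r_t(q_{i-1,t})\big)\le(2L+2)\,\mathbb EG(T)+\mathcal E_\rho .$$
Summing over $k$ gives
$$w_iR_{i-1}\le mn\big((2L+2)\,\mathbb EG(T)+\mathcal E_\rho\big).$$
Substituting this in (7) proves (6). ■

*Theorem 6:* There is an absolute constant $C$ such that, for $T\ge2$, every fixed reward table, and every benchmark with at most $m$ trajectories, LEASE satisfies
$$\mathrm{Reg}\le Cm^2(\log T)^{16}\sqrt{(D+\Lambda)T},$$
with $\Lambda$ as in (4). In particular, simultaneously for all types $(P,S)$,
$$\mathrm{Reg}\le Cm^2(\log T)^{16}\sqrt{(D+bP+S)T}.$$

*Proof:* If $\Lambda\ge T$, the bound is trivial. Otherwise, some base price satisfies
$$\tfrac12\sqrt{(1+\Lambda)/T}\le\rho\le\sqrt{(1+\Lambda)/T}.$$
Since $h=O(L^3/\rho)$, this price gives
$$\Xi:=L\sqrt{DT}+\frac{\mathcal E_\rho}{4L+4}=O\big(L^4\sqrt{(D+\Lambda)T}\big).$$

Let $V_k=\omega_k\max\{R_{kL},0\}$. Inequalities (5) and (6) remain valid when each regret is replaced by its positive part. In cycle $k$, use (6) for the stage with price $\rho$ and (5) for the others. Then
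$$V_k\le(1-2\theta)(1+\theta)V_{k-1}+\Xi\le(1-\theta)V_{k-1}+\Xi .$$
The last weight is at most 1, and $(1+\theta)^{L/\theta}\ge2^L\ge T$. Hence $V_0\le\omega_0T\le1$. By induction, $V_k\le\Xi/\theta$ for all $k$.

By (5), every stage $i$ in cycle $k$ satisfies
$$w_iR_i\le(1+\theta)V_{k-1}+L\sqrt{DT}\le3\Xi/\theta .$$
There are $L^2/\theta$ stages, so $\mathrm{Reg}\le3L^2\Xi/\theta^2$. Finally, $1/\theta=O(mL^5)$ and $\Lambda\le bP+S$. ■

## VI. PERFORMANCE EVALUATION

Our evaluation is analytical. We compare LEASE with the best possible policy and then specialize the bound.

### A. Lower Bound

Let $\mathrm{Ball}(x,d)$ be the set of beams within $d$ hops of $x$. The *local density* of $\mathcal G$ is
$$\Delta=\max_{x,\ d\ge1}\frac{|\mathrm{Ball}(x,d)|-1}{d}.$$
We use two published results.

- **Auer et al. [2, Theorem 5.1].** For $K\ge2$ arms and $\tau$ slots, there is a distribution on reward tables under which every policy has expected regret at least $\frac1{20}\min\{\sqrt{K\tau},\tau\}$ against the best arm in hindsight.
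- **Feige [21].** Every connected graph on $D\ge2$ vertices satisfies $\mathrm{bw}(\mathcal G)\le C'\Delta\log^4(2D)$, where $C'$ is an absolute constant.

*Theorem 7:* For every connected $\mathcal G$ with $D\ge2$,
$$\mathrm{Reg}^*(P,S)\ge\frac1{100}\min\Big\{T,\sqrt{(D+\Delta P+S)T}\Big\}.$$

*Proof:* Take a set $U$ of $K\ge2$ beams and an integer $J\ge1$. Split the horizon into $J'=\min\{J,T\}$ blocks, each of length at least $T/(2J')$. In each block, place an independent instance of the distribution of [2] on $U$.

Give all other beams reward zero. They cannot help, since a policy could instead play a beam of $U$ and ignore the result. Earlier blocks carry no information about the current one. Against the best beam of $U$ in each block, every policy therefore has expected regret at least
$$\tfrac1{40}\min\{T,\sqrt{KJT}\}.$$

Each of the following choices yields a benchmark of type $(P,S)$.

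1. Take all beams and $J=1$. Then $KJ=D$.
2. Take a ball of radius $d$ that attains $\Delta$, and $J=1+\lfloor P/(2d)\rfloor$. One trajectory suffices, since each change costs at most $2d$ hops. Then $KJ\ge\Delta P/2$.
3. If $m\ge2$, take two beams, each carrying a constant trajectory, and $J=S+1$. Then $KJ\ge S$.

The largest of these values of $KJ$ is at least $(D+\Delta P+S)/6$, and $40\sqrt6<100$. ■

*Corollary 8:* Fix $m$. For every connected $\mathcal G$ with $D\ge2$, and all $P$, $S$, and $T\ge2$,
$$\mathrm{Reg}^*(P,S)=\tilde\Theta\Big(\min\Big\{T,\sqrt{\big(D+\mathrm{bw}(\mathcal G)P+S\big)T}\Big\}\Big).$$
The hidden factors are polylogarithmic in $D$ and $T$, uniformly over graphs. A single policy attains this rate for all $P$ and $S$.

*Proof:* For the upper bound, apply Theorem 6 with an optimal numbering, and note that regret never exceeds $T$. For the lower bound, combine Theorem 7 with Feige's inequality. ■

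### B. Consequences for mmW Links

Throughout this subsection $m$ is fixed. The table omits logarithmic factors and the cap at $T$.

| Codebook graph | Bandwidth | Minimax regret |
|---|---|---|
| Path or cycle (azimuth only) | 1 or 2 | $\sqrt{(D+P+S)T}$ |
| Square grid (azimuth and elevation) | $\sqrt D$ | $\sqrt{(D+\sqrt D\,P+S)T}$ |
| Complete graph (no geometry) | $D-1$ | $\sqrt{(D+DP+S)T}$ |

The guarantee of Exp3.S is $\tilde O(\sqrt{D(1+P+S)T})$ in every row. On a path with $D=P=S=T^{2/3}$, that guarantee is vacuous, while the minimax regret is $\tilde\Theta(T^{5/6})$.

*Dynamic oracle:* Consider a random channel that is independent of the BS's draws. Suppose that its sequence of best beams is a benchmark of random type $(P,S)$. By conditioning and Jensen's inequality, the regret against the dynamic oracle of [1] is
$$\tilde O\big(\sqrt{(D+b\,\mathbb EP+\mathbb ES)T}\big).$$

*Initial access:* Suppose that the starting beams $u_1^k$ and the bound $P$ are known. Keep only the beams whose number is within $bP$ of a starting beam, and renumber them in increasing order. At most $m(2bP+1)$ beams remain, and $\Lambda$ does not increase. Theorem 6 then gives $\tilde O(\sqrt{(1+bP+S)T})$. For a linear array, this does not depend on $D$.

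*Rate adaptation:* Let each trajectory also carry an MCS index, and let $Q$ be the total variation of these indices. With the numbering of Section IV-C, we have $\Lambda\le MbP+Q+S$. From the ACK bit alone, LEASE therefore has regret
$$\tilde O\big(\sqrt{(MD+MbP+Q+S)T}\big).$$

## VII. CONCLUSIONS

For a fixed number of clusters and a channel that does not react to the BS, we determined the minimax regret of beam tracking up to logarithmic factors on every connected codebook. Under the square root, acquisition contributes $D$ once, each hop contributes the graph bandwidth, and each switch between clusters contributes one. Neither the amount of motion nor the number of blockages has to be known.

**Future Directions:** The factor $\log^{16}T$ is too large for Theorem 6 to be informative at present codebook sizes, and we have not tested LEASE numerically. We also do not claim that the dependence on $m$ is optimal. Finally, Lemma 2 requires that future rewards do not depend on whether a tracker is created. The minimax regret against a reactive jammer is therefore not settled here.

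## REFERENCES

[1] M. Krunz, I. Aykin, S. Sarkar, and B. Akgun, "Online reinforcement learning for beam tracking and rate adaptation in millimeter-wave systems," *IEEE Trans. Mobile Computing*, 2024.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Computing*, vol. 32, no. 1, pp. 48–77, 2002.

[3] N. Ronquillo and T. Javidi, "Active and dynamic beam tracking under stochastic mobility," arXiv:2106.11281, 2021.

[4] J. Liu, Z. Wang, S. Tsai, and R. Zhang, "Efficient near field beam tracking via Thompson sampling," arXiv:2604.24006, 2026.

[5] M. Hashemi, A. Sabharwal, C. E. Koksal, and N. B. Shroff, "Efficient beam alignment in millimeter wave systems using contextual bandits," in *Proc. IEEE INFOCOM*, 2018.

[6] R. Combes and A. Proutiere, "Unimodal bandits: Regret lower bounds and optimal algorithms," in *Proc. ICML*, 2014.

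[7] N. Nguyen, S. Gaucher, and C. Vernade, "Non-stationary Lipschitz bandits," arXiv:2505.18871, 2025.

[8] A. Slivkins and E. Upfal, "Adapting to a changing environment: The Brownian restless bandits," in *Proc. COLT*, 2008.

[9] J. Suk and S. Kpotufe, "Tracking most significant arm switches in bandits," in *Proc. COLT*, 2022.

[10] Y. Abbasi-Yadkori, A. György, and N. Lazić, "A new look at dynamic regret for non-stationary stochastic bandits," *J. Machine Learning Research*, 2023.

[11] T. V. Marinov and J. Zimmert, "The Pareto frontier of model selection for general contextual bandits," in *Proc. NeurIPS*, 2021.

[12] J. Qian and C.-Y. Wei, "Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses," arXiv preprint, 2026.

[13] O. Bousquet and M. K. Warmuth, "Tracking a small set of experts by mixing past posteriors," *J. Machine Learning Research*, vol. 3, pp. 363–396, 2002.

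[14] W. M. Koolen, D. Adamskiy, and M. K. Warmuth, "Putting Bayes to sleep," in *Proc. NeurIPS*, 2012.

[15] K. Zheng, H. Luo, I. Diakonikolas, and L. Wang, "Equipping experts/bandits with long-term memory," in *Proc. NeurIPS*, 2019.

[16] B. Peng and F. Zhang, "Online prediction in sub-linear space," in *Proc. SODA*, 2023.

[17] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," in *Proc. FOCS*, 2023.

[18] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-competitive on-line routing," in *Proc. FOCS*, 1993.

[19] E. B. Baum, "Toward a model of intelligence as an economy of agents," *Machine Learning*, vol. 35, pp. 155–185, 1999.

[20] A. Beygelzimer, E. Hazan, S. Kale, and H. Luo, "Online gradient boosting," in *Proc. NeurIPS*, 2015.

[21] U. Feige, "Approximating the bandwidth via volume respecting embeddings," *J. Computer and System Sciences*, vol. 60, no. 3, pp. 510–539, 2000.
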